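# Hot Quantum Trees: Infinite Protection Without Pure Ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy binary tree of two-qubit gates, supplied with pure ancillas, can carry a qubit to infinite depth with error correction postponed to a single noiseless decoder. We determine how far the purity assumption can be relaxed. Each ancilla is thermal with polarization $\eta$, and each edge carries Pauli noise that contracts every Bloch axis by an amount of order $\epsilon$. For every $\eta>0$, that is, at every finite temperature, we construct a tree of CNOT and Hadamard gates that protects a qubit at all depths when $\epsilon\le c\eta^4/\ln^2(2/\eta)$. The exponent 4 is optimal for binary trees. If $\epsilon\ge C\eta^4$, no choice of two-qubit unitaries, Clifford or not, keeps the entanglement fidelity at $3/4$. With Clifford gates, the tree then approaches an entanglement-breaking channel exponentially fast. The corresponding noise scale for a classical bit is $\eta^2$.

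## I. Introduction

A quantum memory resists noise by moving entropy into ancillas. It is therefore natural to ask how cold the ancillas must be, and how much noise can be tolerated when they are hot.

Trees are a simple setting for this question. Classically, a bit copied along a $b$-ary tree with edge correlation $\lambda$ survives when $b\lambda^2>1$ and is lost when $b\lambda^2<1$ [1, 2]. Yadavalli and Marvian [3] introduced a quantum version. Each node couples the qubit it receives to fresh ancillas in the state $|0\rangle$, and nothing is measured or corrected before the leaves. They showed that entanglement can reach infinite depth. One example is their *Bell tree*, a binary tree whose nodes apply a Hadamard gate and a CNOT.

In this paper we keep the binary tree and replace $|0\rangle$ by the thermal state $(I+\eta Z)/2$. At high temperature, $\eta$ is proportional to the inverse temperature. The Bell tree does not tolerate this change. If $\eta\le1/\sqrt2$, independent bit and phase flips of any positive rate destroy all of its information (Sec. III G).

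Nevertheless, there is no critical temperature for binary trees as a class. Let $\epsilon_{\rm th}(\eta)$ be the supremum of the noise strengths at which some binary tree keeps entanglement fidelity at least $3/4$ at every depth. The nodes may apply arbitrary, distinct two-qubit unitaries. We prove that

$$
\frac{c\,\eta^4}{\ln^2(2/\eta)}\ \le\ \epsilon_{\rm th}(\eta)\ \le\ C\eta^4 \qquad (0<\eta\le1). \tag{1}
$$

Here and below, $c$ and $C$ are positive absolute constants whose values may change from line to line.

The fourth power has an intuitive explanation. A hot ancilla yields about $\eta^2$ bits of syndrome information. Securing a classical bit thus takes about $\eta^{-2}$ levels and incurs an error of about $\epsilon/\eta^2$. To secure one observable of a qubit, we must entangle the qubit with about $\eta^{-2}$ ancillas. The conjugate observable can then be recovered only if one classical bit from *each* of these ancillas survives. The total error is about $\epsilon/\eta^4$. Most of our work goes into showing that no choice of gates avoids this double cost.

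### Comparison with earlier work

In an unrestricted circuit, weak polarization can be concentrated by algorithmic cooling [4], as is done in the quantum refrigerator of Ref. [5]. That method needs ancillas to interact with one another. In a binary tree, every gate involves one fresh ancilla, and its two outputs never meet again.

Sommers, Huse and Gullans [6] studied the phase diagrams of binary Clifford trees with pure stabilizer inputs. Ravindranath, Han and Chen [7] solved a model of noisy random Clifford trees. Criger, Moussa and Laflamme [8] studied mixed ancillas in small codes and in a two-level concatenation. The spreading of classical records into a mixed environment has been studied in quantum Darwinism [9]. To our knowledge, neither side of Eq. (1) was known, nor was it known that the threshold is positive for every $\eta>0$.

### Overview of Results

- In Sec. III we bound what any binary tree can transmit. Classical information becomes negligible when $\epsilon\gg\eta^2$ (Proposition 1). When $\epsilon\gg\eta^4$, the coherent information is at most $o(1)$ and the entanglement fidelity is at most $(1+\sqrt3)/4+o(1)\approx0.683$ (Proposition 2). For Clifford gates and $\epsilon\ge C\eta^4$, entanglement itself decays exponentially (Proposition 3).
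- In Sec. IV we construct a tree and a recursive decoder that attain the lower bound in Eq. (1) (Proposition 4). We also show that a classical bit survives when $\epsilon\le\eta^2/16$ (Proposition 5).

We do not close the logarithmic gap in Eq. (1). For non-Clifford gates, we do not prove that all entanglement disappears.

## II. The setup: Hot Quantum Trees

### A. General case

A node applies the encoder

$$
\mathcal V(\rho)=U(\rho\otimes\tau)U^\dagger,\qquad \tau=\tfrac12(I+\eta Z),
$$

where the two-qubit unitary $U$ may depend on the node. An edge applies a Pauli channel $\mathcal N$ of *strength* $\epsilon\in(0,1/2]$, by which we mean

$$
\mathcal N(\sigma_j)=\lambda_j\sigma_j,\qquad 1-2\epsilon\le\lambda_j\le1-\epsilon\qquad(j=x,y,z).
$$

This includes depolarizing noise of rate $\epsilon$, and independent bit and phase flips of probability $\epsilon/2$. Tree channels are defined by

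$$
\mathcal E_0=\mathcal N,\qquad \mathcal E_{T+1}=\big(\mathcal E_T^{(1)}\otimes\mathcal E_T^{(2)}\big)\circ\mathcal V\circ\mathcal N ,
$$

where the two subtrees may differ. As in Ref. [3], the final decoder is noiseless and acts on all the leaves.

### B. Figures of merit

Let $\mathcal M$ be a channel with a qubit input. We use three operational quantities:

- $d(\mathcal M)$, the largest trace distance between two output states;
- $F(\mathcal M)$, the entanglement fidelity after optimal decoding;
- $I_c(\mathcal M)$, the coherent information for a maximally entangled input.

All three are controlled by the real symmetric $3\times3$ matrix

$$
S_{jk}=\tfrac12\operatorname{Tr}\big[\mathcal M(\sigma_j)\,\omega^{-1/2}\mathcal M(\sigma_k)\,\omega^{-1/2}\big],\qquad\omega=\mathcal M(I),
$$

where inverses are taken on the support. It is the Bloch matrix of the unital channel obtained by following $\mathcal M$ with the transpose decoder $\mathcal M^\dagger(\omega^{-1/2}\cdot\omega^{-1/2})$ [10]. In particular $0\le S\le1$. Define

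$$
L=1-S,\qquad p(\mathcal M)=\tfrac14\operatorname{Tr}L,\qquad \ell(\mathcal M)=\lambda_{\min}(L).
$$

In the eigenbasis of $S$, the decoded channel is a Pauli channel. It applies, with probability $p$, an error $e\cdot\sigma$ along a random unit vector $e$. Hence

$$
L=2p\;\mathbb E\,[1-ee^{\mathsf T}]. \tag{2}
$$

Thus $p$ is a logical error probability, and $\ell$ is the loss along the best-protected axis. We identify $f\in\mathbb R^3$ with $f\cdot\sigma$, and write $L(f,f')=f^{\mathsf T}Lf'$ and $L(f)=L(f,f)$. The same notation applies to $S$.

The operational quantities satisfy

$$
d\le\sqrt{1-\ell},\qquad F\le\frac{1+\sqrt{3(3-4p)}}4,\qquad I_c\le\log_2[2(1-p)]. \tag{3}
$$

Indeed, for Hermitian $B$ with $\|B\|\le1$, Cauchy–Schwarz gives

$$
\big(\tfrac12\operatorname{Tr}[B\mathcal M(f)]\big)^2\le S(f)\cdot\tfrac12\operatorname{Tr}[B\omega^{1/2}B\omega^{1/2}]\le S(f).
$$

This proves the first bound. It also gives $4F\le1+\sum_j\sqrt{S_{jj}}$, which implies the second. For the third, write $I_c=D(\rho_{RB}\|I\otimes\rho_B)$. Relative entropy is at most the sandwiched Rényi divergence of order 2 [11], which here equals $\log_2[(1+\operatorname{Tr}S)/2]$.

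Finally, noise at the input replaces $S_{jk}$ by $\lambda_j\lambda_kS_{jk}$. Therefore

$$
\ell(\mathcal M\circ\mathcal N)\ge(1-\epsilon)\ell(\mathcal M)+\epsilon,\qquad p(\mathcal M\circ\mathcal N)\ge(1-\epsilon)p(\mathcal M)+\tfrac34\epsilon. \tag{4}
$$

## III. The noise thresholds for loss of information

The results are stated in Secs. III A and III B, and proved in Secs. III C–F.

### A. Trees with general encoders

**Proposition 1.** *For every binary tree of two-qubit unitaries,*

$$
\limsup_{T\to\infty}d(\mathcal E_T)\le C\,(\eta^2/\epsilon)^{1/4}.
$$

Quantum information is limited by much weaker noise.

**Proposition 2.** *Let $\kappa=\eta+\eta^2/\sqrt\epsilon$. Every binary tree of two-qubit unitaries with depth $T\ge4/\epsilon$ satisfies*

$$
p(\mathcal E_T)\ge\tfrac12-C\kappa,\qquad F(\mathcal E_T)\le\frac{1+\sqrt3}4+C\kappa,\qquad I_c(\mathcal E_T)\le C\kappa .
$$

If $\epsilon/\eta^4$ is large, then $\eta$ is small and so is $\kappa$. The upper bound in Eq. (1) follows. The same reasoning applies with any fixed fidelity above $(1+\sqrt3)/4$ in place of $3/4$.

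### B. Stabilizer trees

For Clifford gates the conclusion is stronger. Let $\mathcal D_j(\rho)=(\rho+\sigma_j\rho\sigma_j)/2$.

**Proposition 3.** *Suppose that all gates of a binary tree are Clifford and that $\epsilon\ge C\eta^4$. For each $T$ there is an axis $j$ such that*

$$
\|\mathcal E_T-\mathcal E_T\circ\mathcal D_j\|_\diamond\le32\,(1-\epsilon)^T .
$$

The channel $\mathcal E_T\circ\mathcal D_j$ is entanglement-breaking. Since the tree of Sec. IV is Clifford, Eq. (1) also bounds the threshold at which Clifford trees transmit any entanglement to infinite depth.

### C. A single node

Consider $\mathcal M=(\mathcal M_1\otimes\mathcal M_2)\circ\mathcal V$, where $\mathcal M_1,\mathcal M_2$ are arbitrary channels with qubit inputs. We denote their matrices by $S_i,L_i$, and those of $\mathcal M$ by $S,L$.

Up to single-qubit unitaries on either side and a phase, every two-qubit unitary has the form [12]

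$$
U=\exp\Big(-\tfrac i2\sum_j\theta_j\,\sigma_j\otimes\sigma_j\Big).
$$

The single-qubit unitaries rotate $S,S_1,S_2$, which does not change $p$ or $\ell$. They also turn the polarization of the ancilla toward some unit vector $\hat n$.

Put $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$. Exchanging the two outputs shifts every $\theta_j$ by $\pi/2$. Single-qubit gates can permute the angles or shift one of them by $\pi$. We may therefore assume

$$
c_j\ge0,\qquad |s_x|\le\alpha:=|s_y|\le\beta:=|s_z|,\qquad\alpha^2\le\tfrac12 .
$$

Here $\beta$ measures the strength of the gate, and $\alpha$ measures its distance from a controlled unitary. Direct conjugation gives

$$
U(XI)U^\dagger=c_yc_z\,XI+s_ys_z\,IX+c_ys_z\,YZ-s_yc_z\,ZY. \tag{5}
$$

The images of $YI$ and $ZI$ follow by cyclic permutation of the axes. Those of $IX,IY,IZ$ follow by exchanging the tensor factors.

For a unit vector $a$, expand the corresponding logical operator as

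$$
A=U(a\otimes I)U^\dagger=f_0\otimes I+I\otimes g+\sum_{j=x,y,z}f_j\otimes\sigma_j .
$$

Set $m=|g|^2$ and $w=|f_x|^2+|f_y|^2+|f_z|^2$, so that $|f_0|^2+m+w=1$. Then

$$
m\le\alpha^2\beta^2,\qquad\alpha^2\le w\le2\beta^2,\qquad|f_x|^2+|f_y|^2\le2\alpha^2,\qquad f_0\cdot f_j=0\ \ (j\ne0). \tag{6}
$$

The three logical Pauli operators contain disjoint sets of Pauli strings, so it suffices to check the inequalities on the coordinate axes, using Eq. (5). On an axis, $w=s_i^2+s_j^2(1-2s_i^2)$ for a pair with $s_i^2\le\alpha^2\le s_j^2$. This is at least $\alpha^2+s_i^2(1-2\alpha^2)\ge\alpha^2$. The other inequalities are immediate. The last identity is the vanishing of the coefficient of $I\otimes\sigma_j$ in $A^2=I$.

Let $f_{\hat n}=\sum_j\hat n_jf_j$ and $\tilde f=f_0+\eta f_{\hat n}$. Define the nonnegative quantities

$$
\begin{aligned}
G_{xy}&=L_1(f_x)+L_1(f_y), & G_{xyz}&=G_{xy}+L_1(f_z),\\
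G&=L_1(\tilde f)+G_{xyz}, & J&=L_2(g)+\sum_{j,k\ne0}(L_2)_{jk}\,S_1(f_j,f_k).
\end{aligned}
$$

We mark with a superscript $0$ the quantities of the same node with a maximally mixed ancilla. The transpose decoder of a product channel factorizes, so

$$
L^0(a)=1-\big\langle A,\,[(1\oplus S_1)\otimes(1\oplus S_2)]A\big\rangle=L_1(f_0)+G_{xyz}+J. \tag{7}
$$

Here Pauli strings are orthonormal, and the summand $1$ acts on the identity. The next lemma bounds the benefit of polarizing the ancilla. It is proved in Appendix A.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, for all $\eta,\gamma\in(0,1/2]$ and all unit vectors $a$,*

$$
L(a)\ge G+(1-\eta-\gamma)J-C_0\gamma\,(G_{xy}+\alpha^2G)-C_0\frac{\eta^2}\gamma\,(G_{xyz}+\beta^2G).
$$

### D. Proof of Proposition 1

Let $\ell_i$ be any numbers with $0\le\ell_i\le\ell(\mathcal M_i)$, and assume

$$
\ell_2+2C_0(\gamma+\eta^2/\gamma)\le1. \tag{8}
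$$

Substitute $J\ge\ell_2(m+w-G_{xyz})$ into Lemma 1. By Eq. (8), each of $L_1(\tilde f),L_1(f_x),L_1(f_y),L_1(f_z)$ then has a nonnegative coefficient. We may therefore use $L_1(f_j)\ge\ell_1|f_j|^2$ and $L_1(\tilde f)\ge\ell_1|\tilde f|^2\ge\ell_1|f_0|^2$. With Eq. (6), this gives

$$
L(a)\ge\ell_1\Big[1-m-3C_0\gamma\alpha^2-\frac{3C_0\eta^2\beta^2}\gamma\Big]+(1-\eta-\gamma)\,\ell_2\big[m+(1-\ell_1)\alpha^2\big]. \tag{9}
$$

**Lemma 2.** *Suppose that $0\le\ell_*\le1-10C_0\eta$ and $60C_0^2\eta^2\ell_*\le\epsilon(1-\ell_*)^2$. Then every tree satisfies*

$$
\ell(\mathcal E_T)\ge\min\{\ell_*,\ T\epsilon(1-\ell_*)/2\}.
$$

*Proof.* Let $t\in[0,\ell_*]$ be a lower bound on $\ell$ for both subtrees. Take $\ell_1=\ell_2=t$ and $\gamma=(1-t)/(10C_0)$. Then $\gamma\ge\eta$, and Eq. (8) holds.

Since $m\le\alpha^2$, the terms of Eq. (9) that contain $m$ or $\alpha^2$ add up to at least $t\alpha^2(1-t-3C_0\gamma-4\gamma)\ge0$. Hence

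$$
\ell(\mathcal M)\ge t-\frac{30C_0^2\eta^2t}{1-t}\ge t-\frac{\epsilon(1-\ell_*)}2 .
$$

Equation (4) gives $\ell(\mathcal M\circ\mathcal N)\ge t+\epsilon(1-\ell_*)/2$. The lemma follows by induction. ∎

Choose $1-\ell_*=10C_0\eta/\sqrt\epsilon$. If this number exceeds 1, Proposition 1 is trivial. Otherwise it follows from Lemma 2 and Eq. (3). ∎

We will also need a second choice of $\ell_*$. If $\eta\le1/(20C_0)$, then every tree satisfies

$$
\ell(\mathcal E_T)\ge\ell_0:=\min\Big\{\frac1{20},\ \frac\epsilon{70C_0^2\eta^2}\Big\}\qquad\text{for }T\ge1/\epsilon. \tag{10}
$$

This is the first of the two costs described in the introduction.

### E. Proof of Proposition 2

We first show that, with a maximally mixed ancilla, a gate has a cost proportional to the loss in its second subtree. Put

$$
q=(L_2)_{zz},\qquad v=\tfrac12\alpha^2(1+\beta^2).
$$

Note that $\alpha^2/2\le v\le\alpha^2$ and $m\le\alpha^2\beta^2\le v$.

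**Lemma 3.** *Let $0<\delta\le1/4$ and $p_i=\min\{p(\mathcal M_i),\frac12-\delta\}$. Then*

$$
p^0\ge(1-v)p_1+vp_2+\tfrac1{12}\delta\beta^2q .
$$

*Proof.* In the representation (2) of $L_i$, replace $p(\mathcal M_i)$ by $p_i$. This increases the positive semidefinite matrix $S_i$, so it can only decrease Eq. (7).

Condition on the random axes $e_1,e_2$. The map $(1\oplus S_1)\otimes(1\oplus S_2)$ then applies $E_1=e_1\otimes I$ and $E_2=I\otimes e_2$ independently, with probabilities $p_1$ and $p_2$.

Let $\bar\sigma_j=U(\sigma_j\otimes I)U^\dagger$ for $j=0,x,y,z$, where $\sigma_0=I$. The map $\Pi(E)=\frac14\sum_j\bar\sigma_jE\bar\sigma_j$ is the orthogonal projection onto the operators $U(I\otimes\,\cdot\,)U^\dagger$. Put $\nu(E)=1-\langle E,\Pi(E)\rangle$. Summing Eq. (7) over the axes gives

$$
p^0\ge\mathbb E\big[p_1(1-p_2)\nu(E_1)+p_2(1-p_1)\nu(E_2)+p_1p_2\,\nu(E_1E_2)\big].
$$

Averaging conjugation over $I,E_1,E_2,E_1E_2$ dephases completely in their joint eigenbasis $\{|k\rangle\}$. A logical Bloch vector has length at most 1, so

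$$
\sum_{E\in\{I,E_1,E_2,E_1E_2\}}[1-\nu(E)]=\tfrac14\sum_k\sum_j\langle k|\bar\sigma_j|k\rangle^2\le2 .
$$

Since $\nu(I)=0$, we get $\nu(E_1E_2)\ge2-\nu(E_1)-\nu(E_2)$. Hence

$$
p^0\ge p_1(1-2p_2)\,\mathbb E\nu(E_1)+p_2(1-2p_1)\,\mathbb E\nu(E_2)+2p_1p_2 .
$$

Let $t=1-(e_2)_z^2$. Reading off the overlaps with $U(I\otimes\sigma_j)U^\dagger$ from Eq. (5), we find

$$
\nu(E_1)\ge1-\alpha^2\beta^2\ge1-v,\qquad \nu(E_2)\ge\alpha^2+t(\beta^2-\alpha^2).
$$

In particular,

$$
\nu(E_2)-v\ge\tfrac t2\big[\alpha^2(1-\beta^2)+\beta^2-\alpha^2\big]\ge t\beta^2/4 .
$$

Therefore $p^0\ge(1-v)p_1+vp_2+2\delta\,p_2\beta^2\,\mathbb Et/4$. Equation (2) gives $p(\mathcal M_2)\,\mathbb Et=q/2$. Finally, $p_2\ge p(\mathcal M_2)/3$, because $p(\mathcal M_2)\le3/4$. ∎

Next we restore the polarization by summing Lemma 1 over the three coordinate axes $a$. Equation (5) gives

$$
\sum_aL_1(f_0,f_z)=c_zs_z(c_y^2-c_x^2)(L_1)_{xy},
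$$

and cyclically. Each of these three sums has magnitude at most $\alpha\beta$. Thus

$$
\sum_aL_1(\tilde f)\ge\sum_aL_1(f_0)-C\eta\alpha\beta .
$$

By Eq. (6), we also have $G\le2$, $G_{xyz}\le2\beta^2$, $G_{xy}\le2\alpha^2$ and $J\le C(\alpha^2+\beta^2q)$. Since $\eta\alpha^2\le\eta\alpha\beta\le\gamma\alpha^2+\eta^2\beta^2/\gamma$, we obtain

$$
p(\mathcal M)\ge p^0-C\Big[\gamma\alpha^2+\frac{\eta^2\beta^2}\gamma+(\eta+\gamma)\beta^2q\Big]. \tag{11}
$$

The error term in Eq. (11) is at least of order $\eta\alpha\beta$, whereas $q$ may be only of order $\eta^2$. These bounds therefore do not make $p$ monotone. We correct $p$ by a term that accounts for how well the best axis is protected.

Let $h>0$ be a small absolute constant. With $\ell_0$ as in Eq. (10), define

$$
\delta=\frac\eta{\sqrt{h^3\ell_0}},\qquad\psi(\mathcal M)=\frac{h\delta\ell_0}{\min\{\ell(\mathcal M),1/20\}},\qquad\Phi=p-\psi .
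$$

**Lemma 4.** *For sufficiently small $h$, the following holds. If $\delta\le1/4$ and $\ell(\mathcal M_1),\ell(\mathcal M_2)\ge\ell_0$, then $\psi(\mathcal M)\le\delta$ and*

$$
\Phi(\mathcal M)\ge\min\{\Phi(\mathcal M_1),\ \Phi(\mathcal M_2),\ \tfrac12-2\delta\}.
$$

*Proof.* Write $\psi_i=\psi(\mathcal M_i)$ and $\ell_i=\min\{\ell(\mathcal M_i),1/20\}$, and choose $\gamma=h\psi_2$. Then

$$
\psi_i,\ \gamma,\ \eta\le h\delta,\qquad\eta^2/\gamma=h\delta\ell_2\le h\delta q .
$$

Lemma 3 and Eq. (11) give

$$
p(\mathcal M)\ge(1-v)p_1+vp_2-Ch\,v\psi_2+\big(\tfrac1{12}-Ch\big)\delta\beta^2q. \tag{12}
$$

For small $h$, Eq. (8) holds. Apply Eq. (9) to the vector $a$ that minimizes $L(a)$. With $\zeta=7C_0h\delta\beta^2q\le1/2$, we obtain

$$
\ell(\mathcal M)\ge(1-\zeta)\big[(1-m-0.02v)\ell_1+(m+0.8v)\ell_2\big],
$$

where $0\le m\le v\le1/2$. By Cauchy–Schwarz, the product of this bracket with $(1-v)/\ell_1+0.9v/\ell_2$ is at least $H(m)^2$, where

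$$
H(m)=\sqrt{(1-m-0.02v)(1-v)}+\sqrt{0.9v(m+0.8v)} .
$$

The function $H$ is concave, and

$$
H(0)\ge(1-0.02v)(1-0.6v)+0.84v\ge1,\qquad H(v)\ge1-1.02v+1.27v\ge1 .
$$

Hence $H(m)\ge1$, and so

$$
\frac1{\ell(\mathcal M)}\le(1+2\zeta)\Big[\frac{1-v}{\ell_1}+\frac{0.9v}{\ell_2}\Big].
$$

If $\ell(\mathcal M)\le1/20$, this yields

$$
\psi(\mathcal M)\le(1-v)\psi_1+0.9v\psi_2+Ch\,\delta\beta^2q. \tag{13}
$$

Otherwise $\psi(\mathcal M)=20h\delta\ell_0\le\psi_i$. Then Eq. (13) still holds, because $0.1v\,\psi(\mathcal M)\le2h\delta\beta^2q$.

Equation (13) gives $\psi(\mathcal M)\le\delta$ for small $h$. Subtracting it from Eq. (12) gives

$$
\Phi(\mathcal M)\ge(1-v)(p_1-\psi_1)+v(p_2-\psi_2)+(0.1-Ch)v\psi_2+\big(\tfrac1{12}-Ch\big)\delta\beta^2q .
$$

The constants $C$ do not depend on $h$, so the last two terms are nonnegative for small $h$. It remains to note that $p_i-\psi_i\ge\min\{\Phi(\mathcal M_i),\frac12-2\delta\}$. ∎

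We now finish the proof of Proposition 2. Fix $h\le1/(20C_0)$ as in Lemma 4. We claim that $p(\mathcal E_T)\ge\frac12-2\delta$ for $T\ge4/\epsilon$. This is trivial if $\delta>1/4$. Otherwise $\eta\le h$, so Eq. (10) applies.

Let $\phi_T$ be the infimum of $\Phi$ over all trees of depth $T$. At $T_1=\lceil1/\epsilon\rceil$ we have $\phi_{T_1}\ge-\delta$. Now let $T\ge T_1$ and $\phi=\min\{\phi_T,\frac12-2\delta\}$. Noise does not increase $\psi$, so Eq. (4) and Lemma 4 give

$$
\Phi(\mathcal M\circ\mathcal N)\ge(1-\epsilon)[\phi+\psi(\mathcal M)]+\tfrac34\epsilon-\psi(\mathcal M)\ge\phi+\tfrac14\epsilon .
$$

Hence $\phi_T\ge\frac12-2\delta$ whenever $T\ge T_1+\lceil2/\epsilon\rceil$. This proves the claim. Since $\delta\le C\kappa$, the proposition follows from Eq. (3). ∎

### F. Proof of Proposition 3

Undoing all the Clifford gates leaves the input qubit with a Pauli error, together with a classical syndrome. Let $\chi_j=\pm1$ record whether this error commutes with $\sigma_j$, and let $\mu_j$ be its mean given the syndrome. Then $S$ is diagonal, with $S_{jj}=\mathbb E\mu_j^2$. We follow the quantity

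$$
Q(\mathcal M)=\max_{j\ne k}S_{jj}S_{kk}.
$$

The means are updated by belief propagation, as in Refs. [3, 13]. Condition on the syndromes of the two subtrees. For a two-qubit Pauli operator $P$, define $\chi_P$ and $\mu_P$ as above, and put $S_P=\mathbb E\mu_P^2$. Both $\mu_P$ and $S_P$ factorize over the two qubits.

Let $\Gamma=U(I\otimes Z)U^\dagger$. The new syndrome bit is $\chi_\Gamma$ times an independent sign of mean $\eta$. For a logical Pauli operator $A$, the squared posterior mean, averaged over this bit, equals

$$
\mu_A^2+\frac{\eta^2(\mu_{A\Gamma}-\mu_A\mu_\Gamma)^2}{1-\eta^2\mu_\Gamma^2}. \tag{14}
$$

The second term is the squared covariance of $\chi_A$ with the new bit, divided by the variance of that bit. For $\eta\le1/2$, the corresponding diagonal entry of $S$ is therefore at most $(1+3\eta^2)S_A+3\eta^2S_{A\Gamma}$.

Suppose that both subtrees have $Q\le Q_*$ and $\ell\ge\ell_0$. Two anticommuting Pauli operators $P,P'$ anticommute on exactly one of the two qubits, so $S_PS_{P'}\le Q_*$. If either has weight two, the other qubit contributes a further factor of at most $1-\ell_0$.

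If $U$ is a product gate, possibly followed by a swap, then $Q(\mathcal M)\le Q_*$. Otherwise, of any two distinct nonidentity logical Pauli operators $A,B$, at least one has weight two. Moreover, each of $A,A\Gamma$ anticommutes with each of $B,B\Gamma$. It follows that

$$
Q(\mathcal M)\le\big[(1+6\eta^2)^2-\ell_0\big]Q_*\le(1+21\eta^2-\ell_0)Q_* .
$$

If $\epsilon\ge C\eta^4$ with $C$ large, then $\eta\le1/(20C_0)$ and $\ell_0\ge21\eta^2$. By Eq. (10), nodes above depth-$T_1$ subtrees therefore cannot increase $Q$. Each edge multiplies $Q$ by at most $(1-\epsilon)^4$. Since $T_1\le2/\epsilon$, we get

$$
Q(\mathcal E_T)^{1/4}\le(1-\epsilon)^{T-T_1}\le16(1-\epsilon)^T .
$$

Let $j$ maximize $S_{jj}$, and let $k,l$ be the other axes. Then $S_{kk},S_{ll}\le\sqrt Q$. Dephasing along $j$ sets $\mu_k$ and $\mu_l$ to zero. This changes the conditional Pauli error distribution by at most $|\mu_k|+|\mu_l|$ in the 1-norm. Thus

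$$
\|\mathcal E_T-\mathcal E_T\circ\mathcal D_j\|_\diamond\le\mathbb E(|\mu_k|+|\mu_l|)\le2Q(\mathcal E_T)^{1/4}.\qquad∎
$$

### G. Example: the Bell tree

The Bell encoder sends $X$ to $ZI$ and $Z$ to $XX$, and has $\Gamma=ZZ$. Assume independent bit and phase flips. Each syndrome bit then depends on only one of two independent families of errors. The two components of the logical error thus remain independent given the syndrome.

Let primes denote the entries after one node. Equation (14) gives

$$
S'_{zz}=S_{xx}^2,\qquad S'_{xx}\le S_{zz}+\eta^2S_{zz}(1-S_{zz}).
$$

Suppose $\eta^2\le1/2$. Two noisy levels send $t=S_{zz}$ to at most

$$
(1-\epsilon)^2\,t^2(3-t)^2/4\le(1-\epsilon)^2t .
$$

So $S_{zz}$, $S_{xx}$ and $S_{yy}\le S_{zz}$ all decay exponentially, for every $\epsilon>0$.

## IV. Recursive decoding at any finite temperature

### A. A tree that protects a qubit

The Bell tree changes basis after every syndrome bit. With hot ancillas, we instead collect many weak syndrome bits before changing basis.

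A *block* of length $n$ consists of $n$ consecutive nodes on one path, which we call its *spine*. At each node, the spine qubit controls a CNOT onto the fresh ancilla. The ancilla then receives a Hadamard gate and starts a new block. After the $n$th CNOT, the spine qubit also receives a Hadamard gate and starts a new block. The root starts the first block.

Up to the placement of the Hadamard gates, a block is the "anti-standard" encoder of Ref. [3] for the $(n+1)$-qubit repetition code, spread over $n$ noisy levels. The case $n=1$ is the Bell tree.

**Proposition 4.** *Let $0<\eta\le1$, and suppose that*

$$
r:=\frac{160\,\epsilon\ln^2(1/\epsilon)}{\eta^4}\le\frac14 .
$$

*Then the tree with $n=\lceil8\eta^{-2}\ln(1/\epsilon)\rceil$ satisfies $F(\mathcal E_T)\ge1-r$ for all $T$.*

The hypothesis holds whenever $\epsilon\le c\eta^4/\ln^2(2/\eta)$. This gives the lower bound in Eq. (1).

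*Proof.* We decode from the leaves to the root. A complete block is decoded as follows.

1. Decode its $n+1$ descendant blocks.
2. Undo its Hadamard and CNOT gates.
3. Measure its $n$ ancillas in the $Z$ basis.
4. Apply $X$ to the spine qubit if most outcomes are 1.

A block that reaches the leaves after fewer than $n$ nodes is decoded in the same way, without step 4.

Each block returns its input with a Pauli error. We count the incoming edge as part of the block, so a block contains at most $n$ spine edges. Each edge causes a bit flip with probability at most $\epsilon$, and likewise a phase flip. We show by induction that the logical bit-flip and phase-flip probabilities are at most

$$
x=n\epsilon+e^{-n\eta^2/8}\qquad\text{and}\qquad z=(n+2)x ,
$$

respectively. Our choice of $n$ gives $x+z\le(n+3)(n+1)\epsilon\le r\le1/4$.

Once its Hadamard gate is undone, each descendant has a phase flip with probability at most $x$ and a bit flip with probability at most $z$. Different descendants have independent errors.

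A logical phase flip requires a phase flip in a descendant or on a spine edge. Its probability is at most $(n+1)x+n\epsilon\le z$.

For bit flips, suppose that none occurs on the spine edges. This fails with probability at most $n\epsilon$. An incomplete block then has no logical bit flip. In a complete block, let $b$ be the bit flip returned by the continuation of the spine. The outcome of ancilla $i$ is

$$
b\oplus b_i\oplus t_i ,
$$

where $b_i$ is the bit flip returned by its descendant block and $t_i$ is its initial thermal value. The signs $(-1)^{b_i\oplus t_i}$ are independent, with means at least $\eta(1-2z)\ge\eta/2$. By Hoeffding's inequality, a strict majority of the outcomes equals $b$, except with probability at most $e^{-n\eta^2/8}$.

This completes the induction. The entanglement fidelity is at least $1-x-z\ge1-r$. ∎

### B. A tree that protects a bit

**Proposition 5.** *If $\epsilon\le\eta^2/16$, the tree with a CNOT from the data qubit to the ancilla at every node satisfies $d(\mathcal E_T)\ge1/4$ for all $T$.*

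*Proof.* We use the second-moment argument of Refs. [1, 2]. Encode a sign in the $Z$ basis, measure the leaves in that basis, and put $\lambda=\lambda_z$. Let $Y_0$ be the observed sign divided by $\lambda$, and set

$$
Y_{T+1}=\frac{Y_T^{(1)}+\eta Y_T^{(2)}}{(1+\eta^2)\lambda}.
$$

Given the input sign, the mean of $Y_T$ equals that sign. Since $(1+\eta^2)\lambda^2\ge1+\eta^2/2$, the second moments $V_T$ obey

$$
V_0\le4,\qquad V_{T+1}\le\frac{V_T+2\eta^2}{1+\eta^2/2}.
$$

Thus $V_T\le4$. Let $P_\pm$ be the two distributions of the leaves. Cauchy–Schwarz gives

$$
4=\Big(\sum Y_T(P_+-P_-)\Big)^2\le8\sum|P_+-P_-| .\qquad∎
$$

Together with Proposition 1, this identifies $\eta^2$ as the noise scale for a classical bit.

## V. Future Directions

Several questions remain. One is whether the factor $\ln^2(2/\eta)$ in Eq. (1) is necessary. Another is whether Proposition 3 extends to arbitrary gates. Our converse uses the normal form of two-qubit unitaries, so the optimal exponent for trees with larger branching number is also open. Finally, our construction uses gates that depend on the position in the tree. We do not know whether a binary tree with the same gate at every node can protect a qubit at arbitrarily high temperature.

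## Appendix A: Proof of Lemma 1

### 1. The loss as a squared distance

We write $L$ as a squared distance in an inner product that depends linearly on the state of the ancilla. The integral representation we use is of the kind developed in Ref. [14].

Let $\mathcal C$ be a channel on $\mathbb C^N$ with Stinespring isometry $W:\mathbb C^N\to\mathsf B\otimes\mathsf E$. Write $\operatorname{tr}$ for the normalized trace on the input. Consider families $\xi=(Y_t,Y'_t)_{0<t<1}$, where $Y_t$ maps $\mathbb C^N$ to $\mathsf B\otimes\mathsf E$ and $Y'_t$ maps back. Those of finite norm form a Hilbert space, with

$$
\|\xi\|^2=\int_0^1\Big[t\operatorname{tr}Y_t^\dagger Y_t+(1-t)\operatorname{tr}Y'_tY_t'^\dagger\Big]\frac{dt}{\pi\sqrt{t(1-t)}} .
$$

Put $x(A)=(WA,AW^\dagger)$. Let $\mathcal K$ be the closed subspace of families $(B_tW,W^\dagger B_t)$, where $B_t$ acts on $\mathsf B$ alone.

An input operator $D$ acts by $\hat D\xi=(Y_tD,DY'_t)$. We have $\|\hat D\|\le\|D\|$, and $\hat D$ is self-adjoint if $D$ is Hermitian. Write $\|\xi\|_D^2=\langle\xi,(1+\hat D)\xi\rangle$.

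Suppose that $A$ and $D$ are commuting Hermitian operators with $\|D\|<1$. Set $\omega=\mathcal C(I+D)$ and $\Theta=\mathcal C(A(I+D))$, so that $\Theta$ is supported on the support of $\omega$. Then

$$
\inf_{k\in\mathcal K}\|x(A)-k\|_D^2=\operatorname{tr}[A^2(I+D)]-\frac1N\operatorname{Tr}\big[\Theta\omega^{-1/2}\Theta\omega^{-1/2}\big]. \tag{A1}
$$

To see this, work in the eigenbasis of $\omega$. The integrand on the left is

$$
\operatorname{tr}[A^2(I+D)]+\frac1N\sum_{i,j}\Big[\big(t\omega_j+(1-t)\omega_i\big)|B_{ij}|^2-2\operatorname{Re}\overline{B_{ij}}\Theta_{ij}\Big].
$$

Minimize over each $B_{ij}$. The average of $1/(t\omega_j+(1-t)\omega_i)$ under our measure is $1/\sqrt{\omega_i\omega_j}$, which gives Eq. (A1).

For the node of Sec. III C, take $\mathcal C=\mathcal M_1\otimes\mathcal M_2$, $W=W_1\otimes W_2$ and $D=\eta\,U(I\otimes\hat n)U^\dagger$. Then $\mathcal V(I)=(I+D)/2$ and $\mathcal V(a)=A(I+D)/2$. The right side of Eq. (A1) is therefore $L(a)$. With $D$ replaced by $0$, it is $L^0(a)$.

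### 2. Separating the two subtrees

Define $\mathcal K^+\supseteq\mathcal K$ by allowing $B_t$ to act also on the environment of $\mathcal M_2$. In the unperturbed inner product, decompose

$$
x(A)=r+u+k_0,\qquad r\perp\mathcal K^+,\quad u\in\mathcal K^+\ominus\mathcal K,\quad k_0\in\mathcal K .
$$

The vector $r$ is explicit. For the channel $\mathcal M_1$ alone, let $\varrho(f)=(R(f),R'(f))$ be the component of $x(f)$ orthogonal to the corresponding subspace $\mathcal K$. By Eq. (A1),

$$
\operatorname{Re}\langle\varrho(f),\varrho(f')\rangle=L_1(f,f').
$$

For a $2\times2$ matrix $P$, define

$$
r(f,P)=\big(R(f)\otimes W_2P,\ R'(f)\otimes PW_2^\dagger\big).
$$

This vector is orthogonal to $\mathcal K^+$. Indeed, pair it with the element given by $B\otimes B'$. Both terms of the inner product contain the same factor $\operatorname{tr}[W_2^\dagger B'^\dagger W_2P]$, and the remaining factors add up to zero at each $t$.

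Moreover, $x(f\otimes P)-r(f,P)$ lies in $\mathcal K^+$, as one sees by taking $B'=W_2PW_2^\dagger$. So does $x(I\otimes g)$. Consequently

$$
r=\sum_{j=0,x,y,z}r_j,\qquad r_j=r(f_j,\sigma_j).
$$

For an operator $O$ on the first qubit, the definitions give

$$
\langle r_j,\widehat{O\otimes\sigma_l}\;r_k\rangle=b_{jk}(O)\operatorname{tr}(\sigma_j\sigma_k\sigma_l)+b'_{jk}(O)\operatorname{tr}(\sigma_l\sigma_k\sigma_j). \tag{A2}
$$

Here $b_{jk}(O)$ and $b'_{jk}(O)$ are the contributions of the two components to $\langle\varrho(f_j),\hat O\varrho(f_k)\rangle$. In particular, the $r_j$ are orthogonal and $\|r_j\|^2=L_1(f_j)$. Equation (7) then shows that $\|u\|^2=J$.

Cauchy–Schwarz gives $L_1(f_{\hat n})\le G_{xyz}$. It follows that $\|r\|^2=L_1(f_0)+G_{xyz}\le2G$.

Let $e$ be the norm of the projection of $\hat Dr$ onto $\mathcal K^+$. For any $k\in\mathcal K$, we have $x(A)-k=r+\xi$ with $\xi\in\mathcal K^+$ and $\|\xi\|\ge\|u\|$. Also

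$$
\|r+\xi\|_D^2\ge\|r\|_D^2-2e\|\xi\|+(1-\eta)\|\xi\|^2 .
$$

Using $2e\|\xi\|\le\gamma\|\xi\|^2+e^2/\gamma$, we conclude that

$$
L(a)\ge\|r\|_D^2+(1-\eta-\gamma)J-e^2/\gamma. \tag{A3}
$$

### 3. The effect of the polarization

Put $\Omega_1=G_{xyz}+\beta^2G$ and $\Omega_2=G_{xy}+\alpha^2G$. Write

$$
D=D_0+\Delta,\qquad D_0=\eta\,I\otimes\hat n,\qquad\Delta=\sum_{l=0,x,y,z}\Delta_l\otimes\sigma_l .
$$

Since $c_j\ge0$, we have $1-c_ic_j\le s_i^2+s_j^2$. Equation (5), with its factors exchanged, therefore gives

$$
\|\Delta_0\|\le C\eta\alpha\beta,\qquad\|\Delta_z\|\le C\eta\alpha,\qquad\|\Delta_x\|,\|\Delta_y\|\le C\eta\beta .
$$

*The term $e$.* The vector $\hat D_0r_0=r(f_0,\eta\hat n)$ is orthogonal to $\mathcal K^+$. Hence

$$
e\le\|\Delta\|\,\|r\|+\eta\|r-r_0\|\le C\eta\sqrt{\Omega_1}.
$$

*The term $\langle r,\hat D_0r\rangle$.* Apply Eq. (A2) with $O=I$. Pairs with $j=k$ contribute nothing. Pairs with exactly one index equal to $0$ add up to $2\eta L_1(f_0,f_{\hat n})$. Every remaining pair has two distinct nonzero indices, so one of them is $x$ or $y$. These pairs contribute at most $C\eta\sqrt{G_{xyz}G_{xy}}$ in magnitude.

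*The term $\langle r,\hat\Delta r\rangle$.* By Eq. (A2), a triple $(j,k,l)$ contributes only if $\sigma_j\sigma_k\sigma_l\propto I$. Its contribution has magnitude at most $\|\Delta_l\|\|r_j\|\|r_k\|$. There are three cases.

- If $l=0$, this is at most $C\eta\alpha\beta G$.
- If $l=z$, one of $j,k$ is nonzero, and it is at most $C\eta\alpha\sqrt{G\,G_{xyz}}$.
- If $l\in\{x,y\}$, one of $j,k$ lies in $\{x,y\}$, and it is at most $C\eta\beta\sqrt{G\,G_{xy}}$.

All of these errors are at most $C\eta\sqrt{\Omega_1\Omega_2}$. Completing the square $L_1(\tilde f)$ now gives

$$
\|r\|_D^2\ge G-\eta^2G_{xyz}-C\eta\sqrt{\Omega_1\Omega_2}\ \ge\ G-C\gamma\,\Omega_2-C\frac{\eta^2}\gamma\,\Omega_1 .
$$

Substituting this and the bound on $e$ into Eq. (A3) proves Lemma 1. ∎
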